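\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Classification with Fallible, Partially Informative Agents: The Price of a Wise Crowd Is an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the networks of Yao and Sundaram, in which each agent has a classifier for at most $k$ of $m$ classes, every pair of classes is known to some agent, and classifiers behave arbitrarily on unfamiliar classes. Suppose that the agents observe independent signals and that each errs with probability at most $\varepsilon$ on its own classes. We give a polynomial-time rule with error $O(\varepsilon\log^*k)$, whatever the numbers of classes and agents, and we construct networks on which no rule avoids the iterated logarithm. The local error that a network can tolerate at a fixed time is therefore of order $1/\log^*k$. In contrast, the min-rule can fail once $\varepsilon$ is a large multiple of $1/m$, even for $k=2$. When classifier quality is measured by a Bhattacharyya coefficient $\beta$, we also find the worst-case error after $t$ observations with its leading constant: it is asymptotic to $(k-1)\beta^t/2$, uniformly in $m$.
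\end{abstract}

\section{INTRODUCTION}
A classifier for a few classes is cheap to train and can run on a small sensor, but a recognition task may involve thousands of classes. Yao and Sundaram \cite{YS} proposed to handle such tasks with a network of small classifiers, each trained on its own subset of the classes. They proved that if every pair of classes can be distinguished by some agent, then a min-rule leads all agents to the true class almost surely, and false beliefs decay exponentially fast.

These guarantees concern the limit in which agents no longer make mistakes on their own classes. A network that must answer at a given time cannot count on this. With $m$ classes and at most $k$ per agent, the true class is known to at least $(m-1)/(k-1)$ agents, so for large $m$ some of them will be wrong. Counting votes is no remedy. A false class may share only one agent with the true class, and it may be the choice of all its other agents. This raises the question: How accurate must the individual classifiers be for the network to be accurate?

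\subsection*{Contributions}
Let $\varepsilon$ bound the probability that an agent errs on one of its own classes. A union bound gives a network error of $(m-1)\varepsilon$, and we know of no earlier guarantee in this model that is free of $m$.

For independent signals, we give a rule with error $O(\varepsilon\log^*k)$ that uses one label from each agent (Theorem~\ref{thm:upper}). Here $\log^*k$ is the number of times $\log_2$ must be applied to $k$ to reach a value at most $1$.

We then show that the iterated logarithm is necessary, even for exact Bayes classifiers and a fusion center that sees every signal and every posterior (Theorem~\ref{thm:lower}). The two results determine the tolerable local error up to a constant factor (Corollary~\ref{cor}).

A second rule uses the full local beliefs. In terms of pairwise Bhattacharyya coefficients, its error is optimal including the leading constant (Theorem~\ref{thm:rank}).

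Finally, two examples show that the min-rule does not have these guarantees, and that no rule has them under arbitrary correlation between agents.

\subsection*{Related Literature}
\subsubsection*{Social learning}
The min-rule was introduced in \cite{MRS} as an alternative to the averaging of log-beliefs \cite{LJS}. Scala et al.\ \cite{SCMS} observed that the decay rate of false beliefs can be increased at will without changing any decision, so we work with error probabilities. Their exact asymptotics are studied in \cite{SCMS,CSMS} for agents that know the likelihoods of all hypotheses. Trained classifiers replace the likelihoods in \cite{BVMS}, where every classifier covers all classes.

\subsubsection*{Combining small classifiers}
The closest work besides \cite{YS} is by Ahn, \"Ozg\"ur and Pilanci \cite{AOP}. They treat experts that never err on their own classes, and show that covering every pair is necessary and sufficient for worst-case decoding. This is the case $\varepsilon=0$ of our problem. Posteriors on overlapping label sets are merged on a common input in \cite{VVV}. Recent error bounds for output codes \cite{KYKH,PNGJP} assume a model for the response of each classifier to each class, which is absent here. Error-correcting tournaments \cite{BLR} have guarantees free of $m$, but their classifiers are trained for their positions in the tournament.

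\subsubsection*{Selection with noise}
For $k=2$, we seek the best player in a tournament. Classical algorithms choose and repeat games adaptively \cite{FRPU,AGHKK}, while sorting without repetition \cite{BM} assumes an underlying total order. We have one fixed set of results and no such order. An iterated logarithm also appears in noisy computation, as a number of rounds \cite{GS}.

We borrow three ideas. Randomization limits selection bias, as in the use of differential privacy for adaptive data analysis \cite{DFHPRR}. The lower bound hides a class by polynomial secret sharing \cite{Shamir}. Our second rule weights rankings in the manner of \cite{Mallows}.

\section{PROBLEM FORMULATION}
\subsection{Observation and Agent Model}
Let $\Theta$ be a set of $m\ge2$ classes, with unknown true class $\theta^*$. There are $n$ agents on a connected communication graph. At time $t$, agent $i$ observes a signal $x_{i,t}$ from a finite set, with law $p_i(\cdot|\theta^*)$. The signal profiles are i.i.d.\ over time.

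Agent $i$ is trained on a set $\Theta_i\subseteq\Theta$ with $2\le|\Theta_i|\le k$. Its classifier has a prior $p_i(\theta)>0$ and outputs posteriors $p_i(\theta|x)>0$ for $\theta\in\Theta_i$. We call it a \emph{Bayes classifier} if these posteriors are exact. No assumption is made on $p_i(\cdot|\theta)$ for $\theta\notin\Theta_i$.

The family $(\Theta_i)$ is the \emph{assignment}, and it is known to the agents. We write $\A(u)=\{i:u\in\Theta_i\}$. A \emph{model} is a choice of signal laws and classifiers for an assignment.

\begin{assumption}[Global Identifiability]\label{as:cover}
Every pair of classes is contained in some $\Theta_i$.
\end{assumption}

\begin{assumption}[Independence]\label{as:ind}
Given the true class, the signals of different agents are independent.
\end{assumption}

Assumption~\ref{as:cover} is required in \cite{YS}. Assumption~\ref{as:ind} holds in the experiments of \cite{YS}, but is not needed for its asymptotic theorems. Proposition~\ref{prop:corr} shows that it cannot be dropped here.

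A \emph{rule} at time $t$ is a randomized estimate $\hat\theta$ computed from the assignment, the priors, and all signals and classifier outputs up to time $t$. It has no other knowledge of the model. Its \emph{worst-case error} on a family of models is the supremum of $\PP(\hat\theta\ne\theta^*)$ over these models and all true classes.

\subsection{Quality of Classifiers}
The local belief of \cite{YS} is
\begin{equation}\label{eq:local}
\pi_{i,t}(\theta)\propto\prod_{s=1}^t\frac{p_i(\theta|x_{i,s})}{p_i(\theta)},\qquad\theta\in\Theta_i.
\end{equation}
Each class outside $\Theta_i$ receives the largest of these values, and the vector is normalized over $\Theta$. The \emph{vote} $y_{i,t}$ is the maximizer of $\pi_{i,t}$ over $\Theta_i$, with ties broken in a fixed order.

\begin{definition}
The \textbf{local error} at time $t$ is
\[
\varepsilon_t=\max_i\max_{u\in\Theta_i}\PP(y_{i,t}\ne u\mid\theta^*=u).
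\]
\end{definition}

Each agent can estimate its contribution to $\varepsilon_t$ from test data of its own classes. Our second measure considers one pair of classes at a time.

\begin{definition}
The \textbf{overlap} of a model is
\[
\beta=\max_i\max_{\substack{u,v\in\Theta_i\\u\ne v}}\sum_xp_i(x|u)\sqrt{\frac{p_i(v|x)/p_i(v)}{p_i(u|x)/p_i(u)}}.
\]
\end{definition}

For a Bayes classifier, the sum is the Bhattacharyya coefficient $\sum_x\sqrt{p_i(x|u)p_i(x|v)}$.

\section{Proposed Learning Rules}
\subsection{Local Update and Communication}
Each agent maintains \eqref{eq:local} and floods its vote through the network, together with its identity and the time. After a delay of at most the diameter of the graph, every agent holds the votes $y_i=y_{i,t}$. It then runs the global update by itself, with private randomness.

\subsection{Global Update by Elimination}
A natural procedure would repeatedly discard classes that lose many votes. The difficulty is selection bias. A wrong vote against $\theta^*$ helps its recipient to survive, so the last survivors may be exactly the classes that beat $\theta^*$. We use two randomized operations that limit this effect.

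\subsubsection*{Thinning}
Agent $i$ is \emph{active} for $T\subseteq\Theta$ if $|\Theta_i\cap T|\ge2$. For $u\in T$, let $\deg_T(u)$ count the active agents in $\A(u)$, and let $\ell_T(u)$ count those among them that do not vote for $u$. The \emph{$d$-core} of $S\subseteq\Theta$ is the largest $T\subseteq S$ with $\deg_T(u)\ge d$ for all $u\in T$. It is found by repeatedly removing classes of degree less than $d$.

The operation $\textsc{Thin}(S,d)$ repeats the following step while the $d$-core $T$ of $S$ is nonempty: delete from $S$ one class $u\in T$, drawn with probability proportional to
\begin{equation}\label{eq:h}
h_T(u)=\big(\ell_T(u)-\tfrac14\deg_T(u)\big)_+.
\end{equation}
These weights have a positive sum, as shown in \eqref{eq:total} below.

\subsubsection*{Screening}
Once the core is empty, a short list of agents can examine all remaining classes.

\begin{lemma}\label{lem:panel}
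Suppose that Assumption~\ref{as:cover} holds, that $S$ has an empty $d$-core, and that $|S|\le e^{d/4-1}$. There is a list of at most $48d^2$ distinct agents with the following property. Each $u\in S$ has a \emph{panel} $\mathcal P_u\subseteq\A(u)$, of some size $r_u\ge1$, that lies within the first $64r_u^3$ positions of the list. The list and the panels can be found in expected polynomial time without using the votes.
\end{lemma}

The operation $\textsc{Screen}(S,d)$ constructs these panels and counts the votes $w_u$ for $u$ in $\mathcal P_u$. It keeps each $u\in S$ independently with probability $g(w_u,r_u)$, where
\begin{equation}\label{eq:g}
g(w,r)=\begin{cases}0,&w=0,\\ \exp\big(-(r/2-w)_+/\sqrt r\,\big),&w\ge1.\end{cases}
\end{equation}

Algorithm~\ref{alg} alternates the two operations, with thresholds
\[
d(\kappa,J)=\lceil32J\ln(J\kappa)\rceil.
\]
The parameter $\kappa$ bounds the number of surviving classes per agent. One vote matters a great deal in a small panel, so a class that passes such a panel is held in reserve until the last round. For each pair $\{u,v\}$, we fix an agent in $\A(u)\cap\A(v)$ and call it the \emph{referee} of the pair.

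\begin{algorithm}
\caption{Elimination rule}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} the assignment and the votes $y_1,\dots,y_n$
\STATE {\bfseries Initialization:} $J=\log^*k$, $S=\Theta$, $R=\emptyset$, $\kappa=k$
\FOR{$j=1,\dots,J$}
\STATE $d\leftarrow d(\kappa,J)$
\STATE $S\leftarrow\textsc{Screen}(\textsc{Thin}(S,d),d)$
\STATE Move every $u\in S$ with $r_u\le J^2$ from $S$ to $R$
\STATE $\kappa\leftarrow48d^2$
\ENDFOR
\STATE $S\leftarrow S\cup R$, \ $\kappa\leftarrow\kappa+64J^7$, \ $d\leftarrow d(\kappa,1)$
\STATE $S\leftarrow\textsc{Screen}(\textsc{Thin}(S,d),d)$
\STATE {\bfseries Output:} the class $u\in S$ that has the vote of the referee of $\{u,v\}$ for every other $v\in S$, or an arbitrary class if there is none
\end{algorithmic}
\end{algorithm}

\subsection{Global Update by Ranking}
Suppose instead that agents flood their local beliefs. For a ranking $\sigma$ of $\Theta$, let $\sigma[i]$ be the highest-ranked class in $\Theta_i$. Define
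\begin{equation}\label{eq:rank}
Z(u)=\sum_{\sigma\text{ ranks }u\text{ first}}\ \prod_{i=1}^n\sqrt{\pi_{i,t}(\sigma[i])}.
\end{equation}
The \emph{ranking rule} outputs $u$ with probability proportional to $Z(u)^2$. We do not claim that it can be computed in polynomial time.

\section{Analysis of the Error Probability}
This section states the guarantees of the two rules and the corresponding lower bounds. Proofs are given in the Appendix.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, under Assumptions~\ref{as:cover} and~\ref{as:ind}, Algorithm~\ref{alg} satisfies
\[
\PP(\hat\theta\ne\theta^*)\le C\varepsilon_t\log^*k
\]
for every $t$ and every true class. It runs in expected polynomial time. If all agents in $\A(\theta^*)$ vote for $\theta^*$, it outputs $\theta^*$ with certainty.
\end{theorem}

Thus a network of binary classifiers errs at most a constant times as often as its least accurate member, however many classes there are. Under the assumptions of \cite{YS}, the votes in $\A(\theta^*)$ are eventually all correct. The last statement therefore preserves almost sure learning, even for correlated signals.

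The next result shows that $\log^*k$ cannot be replaced by a constant, or by any function of smaller order.

\begin{theorem}\label{thm:lower}
Let $m\ge k\ge2$, $t\ge1$ and $0<\varepsilon\le1/2$. There is an assignment, covering each pair exactly once, on which every rule has worst-case error at least
\[
\tfrac18\min\big\{1,\ \varepsilon\big(\log^*k-\log^*(t/\varepsilon)-5\big)\big\}
\]
over the models with independent signals, Bayes classifiers and $\varepsilon_t\le\varepsilon$.
\end{theorem}

In the construction, the true class shares one agent with each of $L$ blocks of classes. Each block contains a rival that beats all classes in earlier blocks and most classes in later ones. The block sizes grow as a tower, so many classes obtain such a record by luck. If a shared agent votes for its rival, the data can be explained just as well by that rival being true. The network thus has $L$ separate chances to fail.

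\begin{corollary}\label{cor}
Fix $t\ge1$ and $0<\delta<1/8$, and let $k$ be sufficiently large. Under Assumptions~\ref{as:cover} and~\ref{as:ind}, the condition $\varepsilon_t\le\delta/(C\log^*k)$ ensures a network error of at most $\delta$ on every assignment. On some assignment, the condition $\varepsilon_t\le32\delta/\log^*k$ does not ensure this for any rule.
\end{corollary}

Indeed, for $\varepsilon=32\delta/\log^*k$ and large $k$, the bound of Theorem~\ref{thm:lower} is at least $\min\{1/8,2\delta\}>\delta$.

In terms of the overlap, we can also determine the constant.

\begin{theorem}\label{thm:rank}
Let $0<\beta<1$.

(i) Under Assumptions~\ref{as:cover} and~\ref{as:ind}, on every model with overlap at most $\beta$, the ranking rule satisfies
\[
\PP(\hat\theta\ne\theta^*)\le\frac{(k-1)\beta^t}{2(1-\beta^t)}.
\]

(ii) Consider any assignment that covers each pair exactly once and has a set of size $k$. Over the models with independent signals, Bayes classifiers and overlap at most $\beta$, every rule has worst-case error at least
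\[
\tfrac12\big(1-(1-\beta^t)^{k-1}\big).
\]
\end{theorem}

The ratio of these bounds tends to $1$ as $k\beta^t\to0$, uniformly in $m$ and $n$. The lower bound comes from a single agent. To first order, therefore, the whole $m$-class problem is no harder than one $k$-class problem with the same overlap.

\section{Examples}
\subsection{The Min-Rule}
The global beliefs of \cite{YS} start from the uniform vector and follow
\begin{equation}\label{eq:min}
\mu_{i,s}(\theta)\propto\min\Big\{\min_{j\in\mathcal N_i}\mu_{j,s-1}(\theta),\ \pi_{i,s}(\theta)\Big\},
\end{equation}
where $\mathcal N_i$ consists of $i$ and its neighbors. The local belief of a binary agent records which class lost, but not which class beat it. This loss of information is costly.

\begin{proposition}\label{prop:min}
Let $m\ge4$, $t\ge1$ and $0<\varepsilon<1$. Take one agent for each pair of classes, on a complete communication graph. There are a true class and a model with independent signals, Bayes classifiers, $\varepsilon_t\le\varepsilon$ and $\beta^t\le\sqrt\varepsilon$, such that
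\[
\PP\Big(\max_i\mu_{i,t}(\theta^*)\le\frac2{m-2}\Big)\ge1-\Big(1-\frac\varepsilon2\Big)^{\lfloor m/2\rfloor}.
\]
\end{proposition}

For instance, take $m=1000$ and $\varepsilon=0.01$. With probability above $0.9$, the min-rule leaves every agent with belief below $0.0021$ in the true class. On the same data, the ranking rule errs with probability below $0.06$.

\subsection{Correlated Signals}
Choosing the class that wins the votes of all its referees has error at most $(m-1)\varepsilon_t$ under any correlation. Without independence, this is optimal up to a constant factor.

\begin{proposition}\label{prop:corr}
Let $0<\varepsilon<1$, and take one agent for each pair of classes. Over the models with possibly correlated signals, Bayes classifiers and $\varepsilon_t\le\varepsilon$, every rule has worst-case error at least $\frac12\big(1-(1-\varepsilon)^{m-1}\big)$.
\end{proposition}

\section{Conclusions and Future Work}
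With independent signals, a network of partially informative classifiers can tolerate a local error of order $1/\log^*k$, and in general no more. The min-rule can require a local error of order $1/m$.

Several questions remain. Our constant $C$ is very large, so Theorem~\ref{thm:upper} establishes a scaling law and does not give useful numerical bounds. Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to constants when $\log^*(t/\varepsilon)+5\le\frac12\log^*k$, and we have not determined the exact order outside this range. It would also be useful to attain the constant of Theorem~\ref{thm:rank} in polynomial time, and to avoid flooding.

\begin{thebibliography}{99}
\bibitem{YS} T. Yao and S. Sundaram, ``Classification with a network of partially informative agents: Enabling wise crowds from individually myopic classifiers,'' arXiv:2409.19947, 2024.
\bibitem{MRS} A. Mitra, J. A. Richards, and S. Sundaram, ``A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience,'' \emph{IEEE Trans. Autom. Control}, 2021.
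\bibitem{LJS} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{SCMS} F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, ``Performance evaluation of social learning,'' arXiv:2606.09176, 2026.
\bibitem{CSMS} M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
\bibitem{BVMS} V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, ``Learning from heterogeneous data based on social interactions over graphs,'' arXiv:2112.09483, 2021.
\bibitem{AOP} S. Ahn, A. \"Ozg\"ur, and M. Pilanci, ``Global multiclass classification and dataset construction via heterogeneous local experts,'' arXiv:2005.10848, 2020.
\bibitem{VVV} J. Vongkulbhisal, P. Vinayavekhin, and M. Visentini-Scarzanella, ``Unifying heterogeneous classifiers with distillation,'' in \emph{Proc. CVPR}, 2019.
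\bibitem{KYKH} G. Kumoi, H. Yagi, M. Kobayashi, and S. Hirasawa, ``The reliability function of error-correcting output codes with noisy binary classifiers,'' arXiv:2611.33068, 2026.
\bibitem{PNGJP} I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi, and P. Parag, ``Fundamental limits of distributed multiclass classification from simple binary decisions,'' arXiv:2607.19334, 2026.
\bibitem{BLR} A. Beygelzimer, J. Langford, and P. Ravikumar, ``Error-correcting tournaments,'' in \emph{Proc. ALT}, 2009.
\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, 1994.
\bibitem{AGHKK} M. Adler, P. Gemmell, M. Harchol-Balter, R. M. Karp, and C. Kenyon, ``Selection in the presence of noise: The design of playoff systems,'' in \emph{Proc. SODA}, 1994.
\bibitem{BM} M. Braverman and E. Mossel, ``Noisy sorting without resampling,'' in \emph{Proc. SODA}, 2008.
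\bibitem{GS} N. Goyal and M. Saks, ``Rounds vs queries trade-off in noisy computation,'' in \emph{Proc. SODA}, 2005.
\bibitem{DFHPRR} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. STOC}, 2015.
\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, 1979.
\bibitem{Mallows} C. L. Mallows, ``Non-null ranking models. I,'' \emph{Biometrika}, 1957.
\end{thebibliography}

\clearpage
\appendix

\section*{Proof of Lemma \ref{lem:panel}}
We may assume $S\ne\emptyset$. We first find weights on the agents and then round them to a list.

Since the $d$-core is empty, we can order $S$ by repeatedly removing a class that has fewer than $d$ active agents in the remaining set. Let $F_u$ be the set of these agents when $u$ is removed. For the last class $u$, let $F_u$ consist of one agent of $\A(u)$. Then $F_u\subseteq\A(u)$ and $|F_u|\le d$. By Assumption~\ref{as:cover}, $F_u\cap\A(v)\ne\emptyset$ whenever $u$ comes no later than $v$.

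Consider the compact convex set
\[
K=\{z\in\mathbb R^n_{\ge0}:\|z\|_2^2\le2,\ \|z\|_1\le2d\}.
\]
For a distribution $\nu$ on $S$, put $\phi_i=\nu\{u:i\in F_u\}$ and $\psi_i=\nu(\Theta_i\cap S)\ge\phi_i$. If $u,v$ are drawn independently from $\nu$, then
\[
\langle\phi,\psi\rangle=\EE|F_u\cap\A(v)|\ge\tfrac12.
\]
Also $\|\phi\|_2^2\le\langle\phi,\psi\rangle$ and $\|\phi\|_1\le d$. Hence $z=\phi/\langle\phi,\psi\rangle$ lies in $K$, and
\[
\sum_u\nu(u)\sum_{i\in\A(u)}z_i=\langle z,\psi\rangle=1.
\]
By the minimax theorem, some $z\in K$ has $\sum_{i\in\A(u)}z_i\ge1$ for all $u\in S$. It can be found in polynomial time by minimizing $\|z\|_2^2$ under the linear constraints.

Call $i$ \emph{heavy} if $z_i>1/(4d)$, and \emph{light} otherwise. There are at most $32d^2$ heavy agents. List them by decreasing weight, so that the one in position $j$ has weight at most $\sqrt{2/j}$. Then append each light agent $i$ independently with probability $4dz_i$. By Markov's inequality, more than $16d^2$ are appended with probability at most $1/2$.

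Suppose that the light agents of $\A(u)$ have total weight at least $1/2$. On average at least $2d$ of them are appended. By the Chernoff bound, fewer than $d$ are appended with probability at most $e^{-d/4}$. Thus, with probability at least $1/2-1/e$, the list has length at most $48d^2$ and each such $u$ has a panel of size $d$. We repeat the sampling until this happens. The position requirement holds because $48d^2\le64d^3$.

For any other $u$, the heavy agents of $\A(u)$ have total weight above $1/2$. Let $j_1<j_2<\cdots$ be their positions. If $j_r>64r^3$ for all $r$, this weight is at most $\sum_{r\ge1}(32r^3)^{-1/2}<0.47$, a contradiction. So $j_r\le64r^3$ for some $r$, and the first $r$ of these agents form a panel. \hfill$\square$

\section*{Proof of Theorem \ref{thm:upper}}
We first bound the sizes of the surviving sets. We then show that the run of the algorithm has little effect on the chance that a given vote is wrong. Finally, we add up the probabilities of failure.

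\subsubsection*{Sizes}
Let $\kappa\ge2$, $J\ge1$ and $d=d(\kappa,J)$. Then $d\le34J\ln(J\kappa)$. Using $\ln x\le x/e$, we get $ed\kappa\le34(J\kappa)^2\le(J\kappa)^8$, and so
\begin{equation}\label{eq:d}
\frac{4\ln(ed\kappa)}d\le\frac1J.
\end{equation}
In the last round, this holds with $1$ in place of $J$.

Suppose that a round starts with $|\Theta_i\cap S|\le\kappa$ for all $i$, as the first one does. After thinning, if $S$ is nonempty, some class has fewer than $d$ active agents, and these cover all other survivors. Hence $|S|\le d\kappa\le e^{d/4-1}$ by \eqref{eq:d}, and Lemma~\ref{lem:panel} applies.

Each class kept by screening has a vote from its panel, and each agent casts one vote. So at most $48d^2$ classes are kept, and at most $64J^6$ enter the reserve per round. Every round therefore starts with $|\Theta_i\cap S|\le\kappa$ for all $i$.

Let $\kappa_j$ be the value of $\kappa$ after $j$ passes through the loop. Put $\omega_j=\ln(J\kappa_j)$ and $c=\ln(2^{16}J^3)>11$. Since $48\cdot34^2<2^{16}$, we have $\omega_{j+1}\le c+2\ln\omega_j$. Define $k_0=k$ and $k_{j+1}=\max\{1,\log_2k_j\}$. Then $\omega_j\le2ck_{j+1}$. This holds for $j=0$, and the induction step is
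\begin{align*}
\omega_{j+1}&\le c+2\ln(2c)+2\ln k_{j+1}\\
&\le1.6c+2k_{j+2}\le2ck_{j+2}.
\end{align*}
As $k_{J+1}=1$, we get $\kappa_J\le2^{32}J^5$. The last round thus has $\kappa=O(J^7)$, and the final set $S$ has size $O(\ln^2(2J))=O(J)$.

Now let $T$ be a nonempty core. An active agent with $b\ge2$ classes in $T$ contributes $b$ to $\sum_u\deg_T(u)$, and at least $b-1\ge b/2$ to $\sum_u\ell_T(u)$. Assumption~\ref{as:cover} gives $\deg_T(u)\ge(|T|-1)/\kappa$. For any votes, it follows that
\begin{equation}\label{eq:total}
\sum_{u\in T}h_T(u)\ge\frac14\sum_{u\in T}\deg_T(u)\ge\Lambda(|T|),
\end{equation}
where $\Lambda(s)=\frac s4\max\{d,(s-1)/\kappa\}$. Within a round, the successive cores are strictly decreasing, and
\[
\sum_{s\ge2}\frac1{\Lambda(s)}\le\sum_{s=2}^{d\kappa}\frac4{ds}+\sum_{s>d\kappa}\frac{4\kappa}{s(s-1)}\le\frac{4\ln(ed\kappa)}d.
\]
By \eqref{eq:d}, every run of the algorithm satisfies
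\begin{equation}\label{eq:budget}
\sum_{\text{all deletions}}\frac1{\Lambda(|T|)}\le J\cdot\frac1J+1=2,
\end{equation}
where each term uses the parameters of its own round.

\subsubsection*{Selection bias}
Write $a=\theta^*$ and $A=\A(a)$. Condition throughout on the votes outside $A$. The votes $y=(y_i)_{i\in A}$ remain independent, and each is wrong with probability at most $\varepsilon_t$. Put $q=2e^5\varepsilon_t$. We may assume $q\le1/8$, since otherwise the bound holds with $C=16e^5$.

A \emph{step} is one deletion, one construction of a list and its panels, or one random choice of the set kept by screening. A \emph{history} records the outcomes of an initial sequence of steps, but not the votes. A history is \emph{clean} if both of the following hold:
\begin{itemize}
\item $a$ has not been discarded (it may be in the reserve);
\item whenever screening kept a class $b\ne a$, some agent of $\mathcal P_b\setminus A$ voted for $b$.
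\end{itemize}
Because the votes outside $A$ are fixed, cleanliness depends only on the history.

\begin{lemma}\label{lem:stable}
Let $H$ be a clean history. Suppose that $y_i=b\ne a$ for some $i\in A$, and obtain $y'$ from $y$ by changing this vote to $a$. Then $\PP(H|y)\le e^5\,\PP(H|y')$.
\end{lemma}

\begin{proof}
Both probabilities are products over the steps of $H$, with the same sets, cores and panels. We compare the factors. The construction of lists does not depend on the votes.

Consider the deletion of $u\ne a$ from a core $T$. Passing from $y$ to $y'$ can raise $h_T(b)$ by at most $1$, can lower $h_T(a)$, and changes no other weight. So $h_T(u)$ does not decrease, and the total weight increases by at most $1$. By \eqref{eq:total}, the factor under $y$ is at most $1+1/\Lambda(|T|)$ times the factor under $y'$. By \eqref{eq:budget}, all deletions together contribute at most $e^2$.

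In a screening, only the factors of $a$ and $b$ can change. The function $g$ is nondecreasing in $w$. So keeping $a$, and discarding $b$, are each at least as likely under $y'$. If $b$ is kept, cleanliness gives $w_b\ge1$ under both $y$ and $y'$, and \eqref{eq:g} bounds the ratio by $e^{1/\sqrt{r_b}}$.

In the first $J$ rounds, $b$ is kept with $r_b\le J^2$ at most once, since it then enters the reserve. That occasion contributes at most $e$, and the other rounds of the loop at most $(e^{1/J})^J=e$. The last round contributes at most $e$.
\end{proof}

Fix a clean history $H$ of positive probability. By Bayes' rule and Lemma~\ref{lem:stable}, for every $i\in A$,
\begin{equation}\label{eq:cond}
\PP\big(y_i\ne a\mid H,(y_j)_{j\ne i}\big)\le\frac{e^5\varepsilon_t}{1-\varepsilon_t}\le q.
\end{equation}
By averaging, the same bound holds when we condition on $H$ and only some of the other votes. Reveal the votes one at a time. This shows that, given $H$, the number of wrong votes among any $r$ specified agents of $A$ is stochastically dominated by $\mathrm{Bin}(r,q)$. The same is true if we also condition on the vote of one further agent.

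\subsubsection*{Failure probabilities}
A clean history $H$ can become unclean at the next step in three ways.

(a) \emph{Thinning deletes $a$.} Let $T\ni a$ be the core, $r=\deg_T(a)$ and $B\sim\mathrm{Bin}(r,q)$. Apply $(x-\gamma)_+\le x^2/(4\gamma)$ with $x=B-qr$ and $\gamma=(1/4-q)r\ge r/8$. This gives
\[
\EE[h_T(a)|H]\le\EE(B-r/4)_+\le\frac{qr}{r/2}=2q.
\]
So $a$ is deleted at this step with conditional probability at most $2q/\Lambda(|T|)$. By \eqref{eq:budget}, the probability that cleanliness is first lost in this way is at most $4q$.

(b) \emph{Screening discards $a$.} This requires more than half of $\mathcal P_a$ to vote wrongly. By Markov's inequality, the conditional probability is at most $2q$.

(c) \emph{Screening keeps a class $b\ne a$ that has no vote from $\mathcal P_b\setminus A$.} Then some position $j$ of the list holds an agent $i\in A\cap\mathcal P_b$ with $y_i=b$. Fix $j$, condition on $H$ and on $y_i=b$ for such a class $b$, and put $r=r_b$. Now $w_b$ is dominated by $1+\mathrm{Bin}(r,q)$. Using $e^x-1\le2x$ on $[0,1]$, the probability of keeping $b$ is at most
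\begin{align*}
\EE\,e^{(w_b-r/2)/\sqrt r}&\le\exp\Big(1-\frac{\sqrt r}2+qr\big(e^{1/\sqrt r}-1\big)\Big)\\
&\le e^{1-\sqrt r/4}\le e^{1-j^{1/6}/8}.
\end{align*}
The last step uses $j\le64r^3$. Sum over $b$ using \eqref{eq:cond}, and then over $j$. The conditional probability of (c) is at most $C_1q$, where $C_1=\sum_{j\ge1}e^{1-j^{1/6}/8}<\infty$.

Finally, suppose that the complete history is clean. Then $a\in S$, and the output is $a$ unless the referee of some pair $\{a,v\}\subseteq S$ votes wrongly. By \eqref{eq:cond}, this has conditional probability at most $q|S|=O(qJ)$. There are $J+1$ screenings, so
\[
\PP(\hat\theta\ne a)\le4q+(J+1)(2+C_1)q+O(qJ)=O(\varepsilon_tJ).
\]

There are at most $m$ deletions, so the expected running time is polynomial. If all of $A$ votes for $a$, then $h_T(a)=0$ and $g(w_a,r_a)=1$ throughout, and $a$ wins all its referees. The output is then $a$. \hfill$\square$

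\section*{A Convention for the Constructions}
The models below are described with some likelihoods equal to zero. To obtain positive posteriors, we mix every likelihood with the uniform law, with weight $\zeta>0$, and use the Bayes classifiers of the mixtures with uniform priors. The original and perturbed signals can be coupled so that those of one agent differ before or at time $t$ with probability at most $t\zeta$.

As $\zeta\to0$, the Bhattacharyya coefficients converge. There are finitely many signal sequences of length at most $t$, so strict inequalities between their likelihoods persist for small $\zeta$. We therefore calculate with the original signals, leave slack in the constraints on $\varepsilon_t$ and $\beta$, and let $\zeta\to0$. In all these models, an agent has distinct likelihoods on its own classes, so it is a source agent for $\Theta_i$ in the sense of \cite{YS}.

\section*{Proof of Theorem \ref{thm:lower}}
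Put $\eta=\varepsilon/2$, $\rho=\eta^{1/t}$ and
\[
L=\min\big\{\lfloor1/\eta\rfloor,\ \log^*k-\log^*(t/\varepsilon)-5\big\}.
\]
We may assume $L\ge1$. It suffices to prove the lower bound $L\eta/4$, because $\eta\lfloor1/\eta\rfloor\ge1/2$.

\subsubsection*{The assignment}
Set $N_0=0$. For $l=1,\dots,L$, let $Q_l$ be the least power of two with
\[
Q_l\ge9\cdot4^l\,t^2\,\eta^{-1-N_{l-1}},
\]
and set $N_l=N_{l-1}+Q_l^t$. The \emph{block} $B_l$ is the set of polynomials of degree less than $t$ over the field with $Q_l$ elements. The classes are the members of these disjoint blocks, and one further class $a$.

\emph{Block agent} $l$ is trained on $\{a\}\cup B_l$. For classes $u,v$ in different blocks, with $u$ in the earlier one, \emph{pair agent} $(u,v)$ is trained on $\{u,v\}$. Every pair is covered exactly once.

We check the sizes. Let $M_l=\max\{N_l+1,t/\eta,4\}$ and $M=M_{l-1}$. Since $l\le M$,
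\[
\log_2Q_l^t\le M(5+4M+M^2)\le M^4-1.
\]
Hence $M_l\le2^{M^4}$, and so $5M_l^4\le2^{5M_{l-1}^4}$. With $x=t/\eta\ge4$, we have $5M_0^4=5x^4\le2^{2^x}$ and $\log^*x\le\log^*(t/\varepsilon)+1$. Therefore
\[
\log^*(N_L+1)\le L+\log^*(t/\varepsilon)+3<\log^*k.
\]
We have thus used fewer than $k$ classes.

To reach $m$ classes, add dummy classes and one binary agent for each new pair. Such an agent observes the true class if it knows that class. Otherwise it observes a fixed member of its pair, namely the non-dummy member if there is one. Its signal is constant when the true class is not a dummy, so we ignore these agents.

\subsubsection*{The models}
A model is specified by \emph{rivals} $b_l\in B_l$, $l=1,\dots,L$, and a \emph{level} $j\in\{1,\dots,L\}$. All signals are independent, and $\xi$ denotes a fresh uniform element of the relevant field.
\begin{itemize}
\item Under $v\in B_l$, block agent $l$ observes $(\xi,v(\xi))$. Under any other class, it observes $(\xi,b_l(\xi))$ with probability $\rho$, and a blank otherwise.
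\item Pair agent $(u,v)$ observes a bit. Under $v$, the bit is always $0$. Under $u$, it is $0$ with probability $\rho$. Under any other class, it is always $0$ if $v\in\{b_1,\dots,b_j\}$, and is $0$ with probability $\rho$ otherwise.
\end{itemize}

The local error is at most $\eta$. Indeed, a pair agent never errs under $v$, and errs under $u$ only if all $t$ bits are $0$. A block agent errs under $a$ only if it sees no blank. Both events have probability $\rho^t=\eta$. Under $v\in B_l$, the block agent is correct if its $t$ evaluation points are distinct, which fails with probability at most $t^2/Q_l\le\eta$.

We only use cases in which the true class is $a$ or a rival. Block agent $l$ then sees only blanks and points on the graph of $b_l$. For a blank, only $a$ has positive likelihood among its classes. For such a point, the likelihood is $\rho/Q_l$ under $a$, it is $1/Q_l$ under each polynomial through the point, and it is zero under the other polynomials. Hence, on the signals that occur, the classifier outputs are functions of the signals that do not depend on the rivals or the level. This is also true of the perturbed classifiers. A rule is therefore just a randomized function of the signals. Let $\delta$ be its worst-case error in these cases.

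\subsubsection*{A rival can explain the data}
Choose the rivals independently and uniformly. Let $\PP_j$ be the resulting law at level $j$ with true class $a$. Let $G_j$ be the event that block agent $j$ sees no blank up to time $t$. It has probability $\eta$ for every choice of rivals.

Under $\PP_j(\cdot|G_j)$, the signals have exactly the law that they have at level $j$ when $b_j$ is true. To see this, note that only the agents trained on $b_j$ behave differently under $a$ and $b_j$. The conditioning accounts for block agent $j$. An agent $(u,b_j)$ always sees $0$ in both cases. An agent $(b_j,v)$ sees $0$ with probability $\rho$ in both cases, because $v\notin\{b_1,\dots,b_j\}$. Consequently,
\begin{equation}\label{eq:rival}
\PP_j(G_j,\ \hat\theta=a)\le\eta\delta.
\end{equation}

\subsubsection*{Later rivals are hidden}
The events $E_j=G_j\setminus\bigcup_{l>j}G_l$ are disjoint, and $E_j$ has probability $\eta(1-\eta)^{L-j}$ at every level.

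\begin{lemma}\label{lem:hide}
For $l>j$, the laws of the signals under $\PP_l(\cdot|E_j)$ and $\PP_{l-1}(\cdot|E_j)$ are within total variation distance $2^{-l}/6$.
\end{lemma}

\begin{proof}
Condition further on all signals of the block agents and all rivals except $b_l$. These have the same joint law at both levels. On $E_j$, block agent $l$ has seen at most $t-1$ points. So $b_l$ is uniform on the set $U$ of polynomials through these points, and $|U|\ge Q_l$.

For $v\in U$, let $I_v$ indicate that all $N_{l-1}$ pair agents of the form $(u,v)$ saw only zeros. At level $l-1$, the signals of the pair agents do not depend on $b_l$, and the $I_v$ are independent with mean $\alpha=\eta^{N_{l-1}}$. For a given $b_l$, the law at level $l$ is obtained by conditioning on $I_{b_l}=1$. The likelihood ratio of the two levels is therefore
\[
\frac1{\alpha|U|}\sum_{v\in U}I_v.
\]
At level $l-1$, it has mean $1$ and variance at most $1/(\alpha Q_l)\le4^{-l}/9$. The total variation distance is at most half the standard deviation. Averaging over the conditioning proves the lemma.
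\end{proof}

Summing over $l>j$, the laws of the signals under $\PP_L(\cdot|E_j)$ and $\PP_j(\cdot|E_j)$ are within distance $1/6$. Since $E_j\subseteq G_j$, inequality \eqref{eq:rival} gives
\begin{align*}
\delta&\ge\sum_{j=1}^L\PP_L(E_j,\ \hat\theta\ne a)\ge\sum_{j=1}^L\Big(\frac56\,\PP_j(E_j)-\eta\delta\Big)\\
&=\frac56\big(1-(1-\eta)^L\big)-L\eta\delta.
\end{align*}
As $L\eta\le1$, we have $1-(1-\eta)^L\ge(1-1/e)L\eta$. Hence $2\delta\ge\frac56(1-1/e)L\eta>L\eta/2$. \hfill$\square$

\section*{Proof of Theorem \ref{thm:rank}}
(i) Write $a=\theta^*$ and $A=\A(a)$. Every ranking arises in exactly one way by inserting $a$ after the first $j$ classes of a ranking $\tau$ of $\Theta\setminus\{a\}$, with $0\le j<m$. Let $\tau[i]$ be the first class of $\Theta_i\setminus\{a\}$ in $\tau$. Let $A(\tau,j)$ consist of the agents in $A$ that know at least one of the first $j$ classes of $\tau$.

The weight of this ranking in \eqref{eq:rank} is the product of $\prod_{i\in A}\sqrt{\pi_{i,t}(a)}$ and the two factors
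\begin{align*}
W(\tau)&=\prod_{i\notin A}\sqrt{\pi_{i,t}(\tau[i])},\\
V(\tau,j)&=\prod_{i\in A(\tau,j)}\sqrt{\frac{\pi_{i,t}(\tau[i])}{\pi_{i,t}(a)}}.
\end{align*}
Since $V(\tau,0)=1$,
\[
X:=\sum_{u\ne a}\frac{Z(u)}{Z(a)}=\sum_\tau\frac{W(\tau)}{\sum_{\tau'}W(\tau')}\sum_{j=1}^{m-1}V(\tau,j).
\]
The weights $W$ depend only on agents outside $A$, so they are independent of the factors $V$. For fixed $\tau$ and $j$, the terms of the product $V(\tau,j)$ are independent, and each has mean at most $\beta^t$. Assumption~\ref{as:cover} gives $|A(\tau,j)|\ge\lceil j/(k-1)\rceil$. Thus
\[
\EE X\le\sum_{j\ge1}\beta^{t\lceil j/(k-1)\rceil}=\frac{(k-1)\beta^t}{1-\beta^t}.
\]
Finally, $\sum_{u\ne a}Z(u)^2/Z(a)^2\le X^2$. Given the signals, the rule therefore errs with probability at most $X^2/(1+X^2)\le X/2$.

(ii) For $U\subseteq\Theta$ and $0<\rho<1$, define the \emph{subset signal} on $U$ as follows. Under $u\in U$, it is a random subset of $U$ that contains $u$, and contains each other class independently with probability $\rho$. Any two classes have Bhattacharyya coefficient $\rho$.

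With a uniform prior on $U$, the posterior after $t$ such signals is uniform on their intersection. Whenever the intersection contains a false class, any estimate has conditional error at least $1/2$. So any estimate based on these signals has average error at least
\begin{equation}\label{eq:subset}
\tfrac12\big(1-(1-\rho^t)^{|U|-1}\big).
\end{equation}

Let $|\Theta_1|=k$. Give agent $1$ the subset signal on $\Theta_1$ with $\rho<\beta$, and an arbitrary signal law under other classes. Every other agent $i$ observes the true class if it lies in $\Theta_i$. Otherwise it observes a fixed member of $\Theta_i$, chosen in $\Theta_1$ if possible. Since $|\Theta_i\cap\Theta_1|\le1$, this signal is constant when $\theta^*\in\Theta_1$. Hence \eqref{eq:subset} applies with $|U|=k$. Let $\rho\uparrow\beta$. \hfill$\square$

\section*{Proof of Proposition \ref{prop:min}}
Let $a$ be the true class, let $U\ni a$ have $\lceil m/2\rceil$ elements, and let $\rho^t=3\varepsilon/4$. We order each pair as $(u,v)$. Its agent observes a bit that is $0$ with probability $\rho$ under $u$, and is always $0$ under every other class. We use the order $(a,c)$ for $c\notin U$, the order $(b,a)$ for $b\in U\setminus\{a\}$, and any order for the remaining pairs. Then $\varepsilon_t=\rho^t<\varepsilon$ and $\beta^t=\rho^{t/2}<\sqrt\varepsilon$.

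Suppose that agent $(u,v)$ has seen only zeros up to time $s$. Its local belief is then proportional to $\lambda^s$ at $u$ and to $1$ elsewhere, where $\lambda<1$ is the likelihood ratio of a zero, common to all agents. Call this vector $\pi^{u,s}$. Only the agents $(a,c)$ can see a one. After that, their beliefs are constant on $U$ through time $t$.

With probability $1-(1-\rho^t)^{\lfloor m/2\rfloor}$, some agent $(a,c)$ sees only zeros up to time $t$. This strictly exceeds the claimed probability, which leaves room for the perturbation. On this event, for every $s\le t$ and $u\in U$, some agent holds $\pi^{u,s}$, and all other local belief vectors are constant on $U$. The set of local belief vectors at time $s$ is thus invariant under permutations of $U$.

Let $\underline\mu_s(\theta)=\min_i\mu_{i,s}(\theta)$. On the complete graph, \eqref{eq:min} reads $\mu_{i,s}\propto\min\{\underline\mu_{s-1},\pi_{i,s}\}$. If $\underline\mu_{s-1}$ is constant on $U$, then the set of vectors $\mu_{i,s}$ is invariant under permutations of $U$, and so $\underline\mu_s$ is constant on $U$. By induction, this holds for all $s\le t$. Each $\mu_{i,t}$ therefore attains its maximum over $U$ at $|U|-1$ or more classes. It follows that $\mu_{i,t}(a)\le1/(|U|-1)\le2/(m-2)$. \hfill$\square$

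\section*{Proof of Proposition \ref{prop:corr}}
Let all agents observe the same subset signal on $\Theta$, with $\rho^t<\varepsilon$. An agent trained on $\{\theta^*,v\}$ errs only if $v$ lies in all $t$ subsets, so $\varepsilon_t\le\rho^t$. Apply \eqref{eq:subset} with $|U|=m$, and let $\rho^t\uparrow\varepsilon$. \hfill$\square$

\end{document}
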